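# Approximate I-Projection in a Number of Real Operations Independent of the Prior

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let a distribution on a subset of $\{0,\dots,M\}^n$ be given through its log-partition function and the gradient of that function, and let $k$ feasible real linear constraints be imposed on the mean. A randomized algorithm finds an exponential tilt that meets the normalized constraints to within $\varepsilon$. It uses a number of evaluations and real operations (including exp and log) polynomial in $n,k,M$ and $\log(1/\varepsilon)$. A bound on the ratios of the prior probabilities must be supplied, but the count depends neither on this bound nor on the constraints. For a rational constraint matrix, whose bit length then enters the count, the I-projection itself is approximated in total variation. A parallel result holds for linear programs given by a maximization oracle, and there randomization is necessary.

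*Key words and phrases.* I-projection, generalized iterative scaling, maximum entropy, strongly polynomial algorithm, linear programming.

## 1. Introduction

Let $Q$ be a strictly positive probability distribution (PD) on a set $\mathscr X\subset\{0,\dots,M\}^n$, and let $A$ be a real $k\times n$ matrix with entries in $[-1,1]$. We consider the computation of the I-projection $P^*$ of $Q$ on the linear family

$$\mathscr L=\Big\{P:\ \sum_xP(x)Ax=a\Big\},\tag{1}$$

that is, of the member of $\mathscr L$ with the least divergence $I(P\|Q)$. Every linear family on a finite set has this form, with the unit vectors as $\mathscr X$. The form (1) also admits exponentially large sample spaces, such as the spanning trees of a graph.

If $\mathscr L\ne\emptyset$, then $P^*$ is the only member of $\mathscr L$ in the closure of the exponential family $\mathscr E$ of the PD's

$$Q_\theta(x)=Q(x)\,e^{\theta\cdot Ax-\Lambda(A^{T}\theta)},\qquad \Lambda(y)=\log\sum_xQ(x)e^{x\cdot y};\tag{2}$$

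cf. [7]. The generalized iterative scaling of Darroch and Ratcliff [10] moves within $\mathscr E$, using one evaluation of $\nabla\Lambda$ per step. Csiszár [6] identified it with alternating I-projections on an enlarged sample space, and concluded that it converges whenever $\mathscr L\neq\emptyset$.

The number of steps, however, is not bounded in terms of the size of the problem and the accuracy. On a two-point space, take the constraint functions $(1/3,2/3)$ and $(2/3,1/3)$, with $a=(1/2,1/2)$. Each step changes the odds by a bounded factor, so the number of steps needed grows like $\log(1/\min Q)$. Ellipsoid and interior point methods [3, 18, 19] do much better, but their bounds also grow, if slowly, with $\max Q/\min Q$. Since all members of $\mathscr E$ have the same I-projection, one may ask whether any dependence on $Q$ is necessary.

For two-way tables with given marginals it is not, by the strongly polynomial matrix scaling algorithm of Linial, Samorodnitsky and Wigderson [15]. The same is known for frame scaling, where $Q$ is determinantal. There Diakonikolas, Tzamos and Kane [11] obtained a bound polynomial in $1/\varepsilon$, and Dadush and Ramachandran [8] one polynomial in $\log(1/\varepsilon)$. These algorithms use the special structure of their problems.

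Here the dependence is removed for every $Q$ and every nonempty family (1), with randomization and in the real-number model. The error is measured in the constraints, as in [8, 11, 15]. We extend the sample space and solve the linear program that is the zero-temperature limit of the problem. Its costs may occupy exponentially many orders of magnitude, and the main point is that only polynomially many of these have to be visited.

## 2. The result

An *operation* is an arithmetic operation, comparison, exponential or logarithm on real numbers, or a draw of a uniform or standard normal variable. Let $0<\varepsilon<1/2$. Norms without a subscript are Euclidean.

**Theorem 1.** *Suppose $\mathscr L\ne\emptyset$, and let $A,a,M,\varepsilon$ and any number $C\ge\log(\max Q/\min Q)$ be given. There is a randomized algorithm, with access to $\mathscr X$ and $Q$ only through evaluations of $\Lambda$ and $\nabla\Lambda$, that with probability at least $1/2$ returns $\theta$ with*

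$$\Big\|\sum_xQ_\theta(x)Ax-a\Big\|_\infty\le\varepsilon.\tag{3}$$

*The number of evaluations and operations is bounded by a polynomial in $n,k,M,\log(1/\varepsilon)$ alone.*

*If $A$ is rational, one can also achieve $\sum_x|Q_\theta(x)-P^*(x)|\le\varepsilon$. The bound is then polynomial in the bit length of $A$ as well, and still independent of $Q$, $a$ and $C$.*

Since (3) can be checked, an unsuccessful run may be repeated.

**Theorem 2.** *Suppose $\mathscr L\neq\emptyset$. Let $c$ be any real function on $\mathscr X$, and let $A,a,M,\varepsilon$ and any $C\ge\max c-\min c$ be given. Suppose an oracle returns, for $y\in\mathbb R^n$, a maximizer $x$ of $x\cdot y-c(x)$ together with $c(x)$. With a number of calls and operations polynomial in $n,k,M,\log(1/\varepsilon)$, a randomized algorithm finds, with probability at least $1/2$, a vector $\theta$ and a PD $P$ concentrated on the maximizers of $\theta\cdot Ax-c(x)$ such that $\|\sum_xP(x)Ax-a\|_\infty\le\varepsilon$.*

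*If $A$ and $a$ are rational, one can obtain an exact minimizer of $\sum_xP(x)c(x)$ over $\mathscr L$, with their bit length replacing $\log(1/\varepsilon)$ in the bound.*

We use the ellipsoid method [17] in the following form. Let a convex function be $G$-Lipschitz on a ball or regular simplex of dimension $d$ and diameter $D$. Suppose that at each point we can obtain an affine minorant whose error at that point is at most $\eta$. Then, with a number of calls and operations polynomial in $d$ and $\log(1/\beta)$, the function can be minimized to within $\beta GD+\eta$. (The method eventually cuts off a point of the copy of the domain shrunk by the factor $\beta$ about a minimizer. One returns the query point whose minorant had the least value there.)

### Extension of the sample space

Put $\mathscr Z=\mathscr X\times\mathscr Y$, where $\mathscr Y$ consists of the $2k$ unit vectors of $\mathbb R^{2k}$. Thus $\mathscr Z\subset\{0,\dots,M\}^m$ with $m=n+2k$. Let

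$$\varepsilon'=\varepsilon/4,\qquad \tilde A=(A,\ \varepsilon'I,\ -\varepsilon'I),$$

and regard $c$ as a function on $\mathscr Z$. Draw $b$ uniformly from $a+[-\varepsilon'/k,\varepsilon'/k]^k$. Then $b$ lies in the convex hull of $\tilde A\mathscr Z$.

Let $N$ be the least integer with

$$N\ge\max(N_0,m,M),\qquad 2^N\ge10\,k^{3/2}\big(2k(M+1)^n\big)^k/\varepsilon'.$$

Here $N_0$ is an absolute constant, large enough for the estimates below. It suffices to bound all counts by a power of $N$. Write

$$\sigma=2^{-N},\qquad K=8^N,\qquad G=N^3,\qquad g_z=\tilde Az-b,$$

so that $\|g_z\|\le G$.

A fixed hyperplane passes within $\sigma$ of $b$ with probability at most $\sigma k^{3/2}/\varepsilon'$. Hence, with probability at least $0.9$, the point $b$ is at distance at least $\sigma$ from the affine hull of any $k$ or fewer points of $\tilde A\mathscr Z$. We assume this from now on.

For nonempty $S\subset\mathscr Z$, every boundary point of $\operatorname{conv}\{g_z:z\in S\}$ in $\mathbb R^k$ is a convex combination of at most $k$ of the $g_z$. The open ball of radius $\sigma$ about $0$ therefore misses this boundary. So either

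$$\max_{z\in S}g_z\cdot\varphi\ge\sigma\|\varphi\|\quad\text{for all }\varphi\in\mathbb R^k,\tag{4}$$

in which case we say that $S$ *surrounds*, or some unit vector $u$ has $g_z\cdot u\le-\sigma$ on $S$. For a listed $S$, minimizing $\max_Sg_z\cdot u$ over the unit ball to within $\sigma/2$ decides which case holds. In the second case it yields a $u$ with $g_z\cdot u<0$ on $S$.

Since $\mathscr Z$ surrounds, the function

$$h(\theta)=\max_z\,[\,g_z\cdot\theta-c(z)\,]$$

attains its minimum $h^*$ at some $\theta^*$. Define the *slack* of $z$ as

$$s(z)=h^*-g_z\cdot\theta^*+c(z)\ge0.$$

By optimality, $0$ is in the convex hull of the $g_z$ with $s(z)=0$. Thus $\mathscr Z^*=\{s=0\}$ surrounds, and

$$h(\theta)\ge h^*+\sigma\|\theta-\theta^*\|.\tag{5}$$

An *$\eta$-oracle* returns, for $y\in\mathbb R^m$, a point $z\in\mathscr Z$ and a number $\hat c\ge c(z)$ with

$$z\cdot y-\hat c\ \ge\ \max_{z'}\,[\,z'\cdot y-c(z')\,]-\eta.$$

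In particular $\hat c\le c(z)+\eta$. The answer may be random, with fresh randomness at each call. A call at $y=\tilde A^T\theta$ gives an affine minorant of $h$ whose value $\hat h(\theta)$ at $\theta$ is at least $h(\theta)-\eta$.

Both theorems will follow from the next statement.

**Proposition.** *Given $C\geq\max c-\min c$, $\eta\geq 0$ and an $\eta$-oracle, $N^{O(1)}$ calls and operations suffice to find, with probability at least $0.9$, a point within $K\eta$ of $\theta^*$. If $\eta=0$, a surrounding subset of $\mathscr Z^*$ is found as well.*

### Two ways of shrinking a ball

We maintain a ball, with center $\hat\theta$ and radius $R$, that contains $\theta^*$. As $h(0)-h^*\le C$, (5) allows us to start from $\hat\theta=0$ and $R=(C+1)/\sigma+K\eta$.

By (5), the ellipsoid method replaces such a ball by one of radius

$$\max(K^{-3}R,\ K\eta)\tag{6}$$

in $N^{O(1)}$ steps. We call this *refinement*. Refinement alone would give a count depending on $C$.

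The second way uses a surrounding list $S$ of $r=N^{16}$ points returned by the oracle, with their numbers $\hat c$. Let $(\tilde\theta,\tilde h)$ be the least squares solution of the equations $g_z\cdot\tilde\theta-\hat c=\tilde h$, $z\in S$. Let $\Delta$ be the norm of the residual vector. By (4),

$$h(\theta)\ge\tilde h-\Delta+\sigma\|\theta-\tilde\theta\|\quad\text{for all }\theta.$$

Hence $\theta^*$ lies in the ball about $\tilde\theta$ with the computable radius

$$\tilde R=\big(\hat h(\tilde\theta)+\eta-\tilde h+\Delta\big)/\sigma.\tag{7}$$

We claim that

$$\tilde R\le K(\tau+\eta),\qquad\text{where }\tau=\max_{z\in S}s(z).\tag{8}$$

Comparison with $(\theta^*,h^*)$ gives $\Delta\le\sqrt r\,(\tau+\eta)$. For $z\in S$, the number $g_z\cdot(\tilde\theta-\theta^*)$ differs from the constant $\tilde h-h^*$ by at most $V=\Delta+\tau+\eta$. Applying (4) to $\pm(\tilde\theta-\theta^*)$ gives $\sigma\|\tilde\theta-\theta^*\|\le V$ and $|\tilde h-h^*|\le V$. Thus $\sigma\tilde R\le(G/\sigma+2)V$, which proves (8).

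The radius therefore drops at once to the scale of the slacks in $S$, however small they are. What is needed is a way of finding surrounding points with small slack.

### Random points

Suppose $R>K\eta$, and put $T=KR$. For $\varphi\in\mathbb R^k\setminus\{0\}$ and $\omega=(\omega_0,\omega')\in[1,2]\times[0,1]^m$, let

$$D_z=\omega_0+\omega'\cdot z+\frac{s(z)}T,\qquad\gamma_T(\varphi,\omega)=\max_z\frac{g_z\cdot\varphi}{D_z}.$$

The function $\gamma_T$ is nondecreasing in $T$. Since $D_z\ge1$ and $\mathscr Z^*$ surrounds,

$$e^{-N}\|\varphi\|\le\gamma_T(\varphi,\omega)\le G\|\varphi\|.\tag{9}$$

Although the slacks are unknown, $O(N)$ calls suffice to find a point $Z$ with

$$g_Z\cdot\varphi/D_Z\ \ge\ \exp(-2^{-N})\,\gamma_T(\varphi,\omega).\tag{10}$$

To see this, normalize $\|\varphi\|=1$ and put $e(t,z)=t\,g_z\cdot\varphi-D_z$. Call the oracle at $y=\tilde A^T(\hat\theta+Tt\varphi)-T\omega'$, and from its answer $(z,\hat c)$ compute

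$$\hat e(t)=\big[z\cdot y-\hat c-b\cdot(\hat\theta+Tt\varphi)-\hat h(\hat\theta)\big]/T-\omega_0.$$

This number differs from both $e(t,z)$ and $\max_{z'}e(t,z')$ by at most $(2GR+2\eta)/T\le\iota$, where $\iota=4^{-N}$.

We have $\hat e(0)<0<\hat e(K)$. Bisection gives $t_-<t_+\le t_-+\iota/G$ with $\hat e(t_-)<0\le\hat e(t_+)$. The point $Z$ returned at $t_+$ satisfies $t_+g_Z\cdot\varphi\ge(1-\iota)D_Z$, while every $z$ satisfies $t_+g_z\cdot\varphi\le(1+2\iota)D_z$. This proves (10).

Besides the ball, we maintain a vector $\mu$ and a $k\times k$ matrix $B$ with positive determinant, initially $0$ and $I$. A *sample point* is the point $Z$ obtained in this way from $\varphi=\mu+B\xi$ and $\omega$, where $\xi$ is standard normal and $\omega$ is uniform and independent of $\xi$.

### The algorithm

In each round, draw a list $S$ of $r$ independent sample points, and proceed as follows.

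(a) If $S$ does not surround, find $u$ with $g_z\cdot u<0$ on $S$. Scale it so that $v=B^{-1}u$ is a unit vector. Replace $\mu$ by $\mu+u$ and $B$ by $B(I+vv^T/N)$.

(b) If $S$ surrounds, compute the ball (7). Keep the smaller of this ball and the current one, and refine it. Stop if the radius (6) equals $K\eta$.

At most $N^{46}$ rounds are performed. The analysis uses the potential

$$\Phi=E\log\gamma_T(\mu+B\xi,\omega)-\frac1k\log\det B,$$

which the algorithm never computes.

Projection on a leading singular direction of $B$ shows that

$$\|\mu+B\xi\|\ge\|B\|\,|\chi|,\tag{11}$$

where $\|B\|$ is the operator norm and $\chi$ is normal with variance $1$. Whatever the mean of $\chi$, the variable $\log^+(1/|\chi|)$ has mean less than $1$ and second moment less than $2$. By (9), always $\Phi\ge-N-1$, and initially $\Phi\le N$.

We show that both kinds of round make progress.

**Lemma 1.** *If the vector $u$ in* (a) *satisfies $\Pr\{g_Z\cdot u>0\}\le N^{-14}$ for a fresh sample point $Z$, then* (a) *decreases $\Phi$ by at least $N^{-3}$.*

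*Proof.* Couple the old and new directions as

$$\varphi=\mu+B\xi,\qquad\varphi'=\varphi+(1+v\cdot\xi/N)\,u.$$

Then $\varphi'=\mu+B\xi'$, where $\xi'$ differs from a standard normal vector only in having mean $1$ and standard deviation $\lambda=1+1/N$ along $v$. Its density relative to the standard normal law has second moment

$$\frac{\exp\{1/(2-\lambda^2)\}}{\lambda\sqrt{2-\lambda^2}}<4.$$

Let $Z'$ be the point obtained from $(\varphi',\omega)$. By the Cauchy–Schwarz inequality, $\Pr\{g_{Z'}\cdot u>0\}\le2N^{-7}$.

Thus, outside an event of probability at most $3N^{-7}$, we have both $g_{Z'}\cdot u\le0$ and $1+v\cdot\xi/N\ge0$. In that case $g_{Z'}\cdot\varphi\ge g_{Z'}\cdot\varphi'$, and (10) gives

$$\log\gamma_T(\varphi',\omega)-\log\gamma_T(\varphi,\omega)\le2^{-N}.$$

In every case, (9) and (11) bound this difference by

$$2N+\log(2+|v\cdot\xi|)+\log^+(1/|\chi|),$$

whose $L^2$ norm is at most $3N$. So the first term of $\Phi$ increases by at most $2^{-N}+3N(3N^{-7})^{1/2}=O(N^{-5/2})$. The subtracted term increases by $k^{-1}\log(1+1/N)\ge1/(2N^2)$. ∎

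The next lemma is where integrality is used. It says that if the sample often falls outside a set of points of small slack, then the points outside that set contribute appreciably to the potential. Put $\delta=N^{-44}$.

**Lemma 2.** *Let $\mathscr Z^*\subset\mathscr Z_1\subset\{s\le T\}$, and let $\gamma'$ be defined as $\gamma_T$ but with the maximum restricted to $\mathscr Z_1$. If $E\log(\gamma_T/\gamma')\le\delta$, then a sample point satisfies $\Pr\{Z\notin\mathscr Z_1\}\le1/(2r)$.*

*Proof.* Fix $\varphi$. For each $z$ with $g_z\cdot\varphi>0$, the function $U_z(\omega)=\log(g_z\cdot\varphi/D_z)$ is convex, with gradient $-(1,z)/D_z$. Hence $U=\log\gamma_T$ and $W=\log\gamma'$ are convex, and all these functions have partial derivatives in $[-M,0]$. Put $H=U-W\ge0$, and let $Z_1\in\mathscr Z_1$ attain $W$ at $\omega$.

Consider one coordinate $t$ of $\omega$, with the others fixed, and let $\beta=\sqrt\delta$. Suppose $t$ is farther than $\beta$ from the ends of its interval. By convexity and (10),

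$$\partial U_Z(t)\le\frac{U(t+\beta)-U(t)+2^{-N}}\beta\le\partial W(t+\beta)+\frac{H(t+\beta)+2^{-N}}\beta.$$

In the same way,

$$\partial U_Z(t)\ge\partial W(t-\beta)-\frac{H(t-\beta)+2^{-N}}\beta.$$

The derivative $\partial U_{Z_1}(t)$ lies between $\partial W(t-\beta)$ and $\partial W(t+\beta)$. Consequently

$$|\partial U_Z(t)-\partial U_{Z_1}(t)|\le\partial W(t+\beta)-\partial W(t-\beta)+\frac{H(t+\beta)+H(t-\beta)+2^{-N}}\beta.$$

The first difference on the right has integral at most $2\beta M$, and the two omitted end intervals contribute at most another $2\beta M$. Averaging over all remaining variables and summing over the $m+1$ coordinates, we obtain

$$E\|\nabla U_Z-\nabla U_{Z_1}\|_1\le(m+1)\Big(4\beta M+\frac{2\delta+2^{-N}}\beta\Big)\le7(m+1)M\sqrt\delta.\tag{12}$$

If $Z\ne Z_1$, these points differ by at least $1$ in some coordinate $i$. Then

$$\frac1{D_{Z_1}}\le\Big|\frac{(Z_1)_i}{D_{Z_1}}-\frac{(Z)_i}{D_Z}\Big|+(Z)_i\Big|\frac1{D_Z}-\frac1{D_{Z_1}}\Big|\le M\|\nabla U_Z-\nabla U_{Z_1}\|_1.$$

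Since $D_{Z_1}\le3+mM$, Markov's inequality and (12) give

$$\Pr\{Z\ne Z_1\}=O(N^5\sqrt\delta)=O(N^{-17}),$$

which is at most $1/(2r)$. ∎

*Proof of the Proposition.* We recall the $\varepsilon$-net theorem for open half-spaces through the origin in $\mathbb R^k$ [2]. If $pr\ge8$, the probability that $r$ independent points all miss some such half-space of probability greater than $p$ is at most $2((2r)^k+1)2^{-pr/2}$.

For $p=N^{-14}$ this bound is below $2^{-N}$. So, except with probability $N^{46}2^{-N}$, Lemma 1 applies to every round of type (a). A round of type (b) that does not stop cannot increase $\Phi$, because it only decreases $T$.

Now condition on the state at the start of a round. Let $\tau_0\ge0$ be the least number with

$$\Pr\{s(Z)>\tau_0\}\le1/(2r).$$

Call the round *good* if all its sample points have slack at most $\tau_0$. This has conditional probability at least $1/2$.

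Consider a good round of type (b) that does not stop. By (6) and (8), the new radius $R'$ satisfies

$$K\eta<R'\le K^{-3}\min\{R,\ K(\tau_0+\eta)\}.$$

It follows that $\tau_0>\eta$, and that $T'=KR'\le2\tau_1/K$, where $\tau_1=\min(\tau_0,T)>0$.

Take $\mathscr Z_1=\{s<\tau_1\}$. At scale $T'$, a point outside $\mathscr Z_1$ has ratio $g_z\cdot\varphi/D_z$ at most $2G\|\varphi\|/K$. By (9) it cannot attain $\gamma_{T'}$, so $\gamma_{T'}\le\gamma'$. On the other hand, the minimality of $\tau_0$ gives $\Pr\{Z\notin\mathscr Z_1\}>1/(2r)$. By Lemma 2, $\Phi$ decreases by more than $\delta$.

Thus, outside the exceptional event, $\Phi$ never increases, and each good round either stops or decreases it by at least $\delta$. There can be at most $3N^{45}$ good rounds. By comparison with $N^{46}$ fair coin tosses, the algorithm stops within its allotted rounds with probability at least $0.9$.

If $\eta=0$, stopping requires $\tilde R=0$. The least squares residuals sum to zero, so $h(\tilde\theta)\ge\tilde h$. Hence (7) forces $\Delta=0$ and $h(\tilde\theta)=\tilde h$. As $\tilde\theta=\theta^*$, the last list $S$ lies in $\mathscr Z^*$. ∎

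### Proof of Theorem 2

Maximizing separately over $\mathscr X$ and $\mathscr Y$ gives a $0$-oracle. The Proposition yields $\theta^*$ and a surrounding $S\subset\mathscr Z^*$. The $\mathscr X$-components of the points of $S$ maximize $\theta^*\cdot Ax-c(x)$.

By the ellipsoid method, find a PD on $S$ under which the mean of $g_z$ has norm at most $\varepsilon'$. Its $\mathscr X$-marginal $P$ meets the constraints to within $3\varepsilon'<\varepsilon$.

Suppose $A$ and $a$ are rational. The point nearest to $a$ in the convex hull of any subset of $A\mathscr X$ is the projection of $a$ on the affine hull of at most $k+1$ of these points, so it has polynomial bit length. A nonzero distance is therefore at least $2^{-q}$, with $q$ polynomially bounded.

Take $\varepsilon<2^{-q}/k$. Then $a$ lies in the convex hull of the points $Ax$ that were found, and ordinary rational linear programming gives a member of $\mathscr L$ supported on them. It is optimal by duality. ∎

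### Proof of Theorem 1

Take $c=-\log Q$. We first simulate an $\eta$-oracle on $\mathscr X$, and hence on $\mathscr Z$, with $\eta=K^3$.

Let $J=(M+1)^n\le2^N$ and $w=(1,M+1,\dots,(M+1)^{n-1})$. The numbers $w\cdot x$ are distinct integers in $[0,J)$. Given $y$, put $y'=y+tw$ with $t$ uniform on $[0,K^2]$.

Except with probability at most $4MJ^3/K^2\le2^{-N}$, the maximizer $x$ of $x\cdot y'-c(x)$ exceeds all competitors by at least $4MJ$. The other terms of $e^{\Lambda(y')}$ then total at most $1/(4M)$ times the term of $x$. So rounding $\nabla\Lambda(y')$ gives $x$, and

$$\hat c=x\cdot y'-\Lambda(y')+1\in[c(x),\,c(x)+1].$$

The error of this answer at $y$ is at most $K^2J+1\le K^3$. With probability at least $0.99$, the whole run therefore agrees with one in which the exceptional answers are replaced by correct ones. The Proposition gives $\hat\theta$ within $K^4$ of $\theta^*$.

Now consider

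$$\psi(\theta)=\log\sum_ze^{g_z\cdot\theta-c(z)}=\Lambda(A^T\theta)+\log\sum_{i=1}^k2\cosh(\varepsilon'\theta_i)-b\cdot\theta.$$

We have $h\le\psi\le h+N$. By (5), a minimizer of $\psi$ lies within $N/\sigma$ of $\theta^*$, and so within $2K^4$ of $\hat\theta$. This radius does not depend on $Q$ or $C$.

In $N^{O(1)}$ further steps, the ellipsoid method finds $\theta$ with $\psi(\theta)-\min\psi\le\varepsilon'^2/(2G^2)$. The Hessian of $\psi$ is at most $G^2I$, whence $\|\nabla\psi(\theta)\|\le\varepsilon'$. This gives (3), with error at most $3\varepsilon'$. The total probability of failure is less than $1/2$.

Finally, let $A$ be rational and let $a'$ be the mean of $Ax$ under $Q_\theta$. For $0\le t<1$, the point $(1-t)a'+ta$ is in the relative interior of the convex hull of $A\mathscr X$. It is thus the mean of $Ax$ under some $P_t\in\mathscr E$, depending smoothly on $t$.

Let $F$ be the matrix with columns $(1,Ax)$, with dependent rows deleted. Let $e$ be the corresponding part of $(0,a-a')$, and let $D=\operatorname{diag}P_t$. Differentiation gives

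$$\dot P_t=DF^T(FDF^T)^{-1}e.$$

By the Cauchy–Binet formula, this vector is a convex combination of the basic solutions of $Fp=e$; cf. [1]. Cramer's rule gives $\|\dot P_t\|_1\le\kappa\|a-a'\|_\infty$, where $\log\kappa$ is polynomial in $n,k,\log M$ and the bit length of $A$.

Hence $P_t$ converges as $t\to1$. Its limit belongs to $\mathscr L$ and to the closure of $\mathscr E$, so it equals $P^*$. Thus $\|Q_\theta-P^*\|_1\le\kappa\|a-a'\|_\infty$, and it suffices to replace $\varepsilon$ by $\varepsilon/\kappa$. ∎

## 3. Discussion

When $\mathscr X$ is listed, as for a contingency table with any prescribed marginals, $C$ can be read off and no sample points are needed. In each round, take for $S$ all $z$ with $h(\hat\theta)-g_z\cdot\hat\theta+c(z)\le2GR$. This set contains $\mathscr Z^*$, and its slacks are at most $4GR$. By (6) and (8) with $\eta=0$, a point of largest positive slack in $S$ is never chosen again. So $2k|\mathscr X|$ rounds suffice, with $\mathscr X$ represented by unit vectors.

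Theorem 1 also applies to exponentially large spaces whenever $\Lambda$ and $\nabla\Lambda$ can be evaluated and a bound $C$ is available. Examples are weighted spanning trees, perfect matchings of planar graphs and graphical models of bounded treewidth. The PD returned is the exact maximum likelihood estimate in $\mathscr E$ for sufficient statistics within $\varepsilon$ of $a$, even if no estimate exists for $a$ itself.

For the special problems of [8, 15], the earlier algorithms are deterministic and far faster. The exponents obtained here are large and have not been optimized. The dependence on $M$ is polynomial rather than logarithmic. Nothing is asserted about the bit lengths of intermediate numbers, or about the distance to $P^*$ for general real $A$.

Theorem 2 may be compared with Tardos's theorem [20], which solves a listed linear program in a number of operations depending only on its constraint matrix. The first part of Theorem 2 removes the dependence on the matrix too, at the price of an $\varepsilon$-change in the right-hand side. The second part allows exponentially many variables with unrelated real costs. The oracle methods of Frank and Tardos [13] and of Dadush, Végh and Zambelli [9] achieve independence of a cost vector that is given explicitly, which here would correspond to a linear $c$.

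Several ingredients have well-known antecedents:

- The use of least squares to find the next relevant scale goes back to [20] and to Vavasis and Ye [21].
- Random perturbation of a right-hand side was used by Kelner and Spielman [14], and sampling of constraints by Clarkson [5].
- Step (a) resembles the rescaling of Dunagan and Vempala [12].
- Lemma 2 plays the role of the isolation lemma [16], and (12) is an $L^1$ stability estimate for gradients of convex functions of the kind found in [4].

The new element is the potential $\Phi$, which bounds the number of scales visited when the sample space cannot be listed.

Randomization cannot be dispensed with in Theorem 2. Take $\mathscr X=\{0,1\}^n$, $A=I$, $a=(1/2,\dots,1/2)$, $C=2n+2$ and $\varepsilon<1/(2n)$. Then *every deterministic algorithm needs at least $2^n/(2n+2)$ oracle calls in the worst case.*

To prove this, an adversary fixes the cost of a point only when returning it. All other points have cost $y\cdot x+\zeta$, with $(y,\zeta)$ left undetermined in a nonempty open set $\Omega\subset(-1,1)^{n+1}$. Throughout $\Omega$, the past answers are to be correct and the fixed costs are to exceed $y\cdot x+\zeta$.

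At a new query, the adversary chooses $(y,\zeta)\in\Omega$ for which no unreturned point ties with another point, and returns a maximizer. If this point is new, its cost is fixed and $\zeta$ is then decreased slightly. A small neighborhood of the resulting pair becomes the new $\Omega$.

While fewer than $2^n/(2n+2)$ points have been returned, some vertex of the cube, its $n$ neighbors and the complements of all these remain unreturned. Their convex hull contains the $\ell^1$ ball of radius $1/2$ about $a$, so its interior contains every $a'$ with $\|a'-a\|_\infty\le\varepsilon$. For each such $a'$, the only dual optimum is $\theta=y$, which is still undetermined.

This argument concerns the maximization oracle. Whether Theorem 1 has a deterministic version with exact evaluations of $\Lambda$ is left open.
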